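# AN ASYMPTOTICALLY TIGHT EXAMPLE FOR THE CHERIYAN–VEMPALA–VETTA ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheriyan, Vempala and Vetta approximate the minimum-cost $k$-vertex connected spanning subgraph, in graphs of order at least $6k^2$, within $6\ln k+O(1)$. We show that this analysis is tight, including the constant 6. If their algorithm scans triples of roots in colexicographic order and keeps zero-cost edges, then its ratio can be $6\ln k-O(\log\log k)$, even after an optimal pruning of the output. No choice of roots brings the worst-case ratio below $2\ln k-O(\log\log k)$. Even optimal augmentation by $s$ units of connectivity at a time has worst-case ratio at least $(1-o(1))\ln(k/s)$ as $k/s\to\infty$.

## 1. Introduction

In the *mincost $k$-VCSS* problem, we are given a simple $k$-vertex connected graph $G=(V,E)$ with $n$ vertices and nonnegative edge costs. We seek a $k$-vertex connected spanning subgraph (a $k$-VCSS) of the least possible cost $z^*$. For $n\ge 6k^2$, Cheriyan, Vempala and Vetta [5] find a $k$-VCSS of cost at most $6\mathcal H_kz^*$, where $\mathcal H_k=1+\frac12+\dots+\frac1k$. Their algorithm raises the connectivity one unit at a time. In each iteration it calls the Frank–Tardos algorithm [6] for rooted connectivity in digraphs, once for each of three roots.

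The guarantee is thus a product of three losses: 3 for the roots, 2 for directing the edges, and $\mathcal H_k$ for working in stages. We show that all three can occur in full on the same instance, and that the logarithmic loss survives the natural repairs. Each of the following bounds holds even if the output is replaced by the cheapest $k$-VCSS that it contains.

1. For all large $k$ and all $n\ge6k^2$, the ratio can be $6\ln k-O(\log\log k)$ (Theorem 3.3). Here we fix two details left open in [5]: the roots are the first suitable triple in colexicographic order, and zero-cost edges are kept. Ties between optimal solutions may be broken arbitrarily.
2. On a larger instance, every choice of roots gives ratio at least $2\ln k-O(\log\log k)$ (Theorem 4.1). This remains true if each call may use the edges of the preceding calls for free.
3. Suppose that the connectivity is raised $s$ units at a time, and that each step is solved optimally. For large $k/s$ and all $n\ge 6k^2$, the ratio can be $\ln(k/s)-O(\log\log(k/s))$ (Theorem 4.2). This is tight up to a constant factor, so such a scheme has a constant ratio only if it has a bounded number of steps.

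These are bounds on algorithms, and they do not bound the approximability of the problem. Successive augmentation was the basis of much later work, including [10, 12, 2], and until recently it gave the best guarantee for general $n$ and $k$. Constant guarantees were obtained by other methods, by Cheriyan and Végh [4] and Nutov [13] when $n$ is large in terms of $k$, and by Belgi and Nutov [3] for all $n$.

Bad examples are known for two other approaches, the primal-dual algorithm of Ravi and Williamson [14] and iterative rounding [1]. The closest earlier lower bound known to us is in the paper of Goemans et al. [7], which is also a source of the scaling argument in [5]. As we recall it, their example shows that the harmonic guarantee of their algorithm for general edge-connectivity requirements is tight up to a constant factor. We do not use that example. We know of no earlier example matching the guarantee of [5].

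Our construction has two parts. The first is a bipartite graph in which enlarging a matching $N$ times, each time as cheaply as possible, costs about $\ln N$ times the optimum. (This is in the spirit of the $N\log N$ bounds on the total length of augmenting paths in [9, 8].) The graph has only $O(N\log^2N)$ vertices. This matters because $k$ will be proportional to its order, so a graph of order $N^2$ would halve the leading constant.

The second part embeds this graph between cliques in such a way that the algorithm pays for each enlargement six times. (Placing a bipartite problem between two free cliques is a known device; see Lando and Nutov [11].)

## 2. Notation and preliminary results

An edge is *free* if its cost is zero, and *paid* otherwise. We write $F$ for the spanning subgraph of free edges. The connectivity and the minimum degree of a graph $H$ are $\kappa(H)$ and $\delta(H)$. A *separator* is a vertex set whose deletion disconnects the graph, and an *$\ell$-separator* is one of size $\ell$.

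### 2.1. The three-root algorithm

A digraph is *$\lambda$-outconnected* from $r$ if it has $\lambda$ internally disjoint directed paths from $r$ to each other vertex. For a nonempty set $A\subseteq V-r$, let $\varphi(A)$ be the number of arcs from $r$ into $A$, plus the number of vertices outside $A\cup\{r\}$ that have an arc into $A$. We use Menger's theorem in the following form.

**Lemma 2.1.** *A digraph is $\lambda$-outconnected from $r$ if and only if $\varphi(A)\ge\lambda$ for every nonempty $A\subseteq V-r$.*

Let $H$ be the current subgraph. A *call* with root $r$ and target $\lambda$ replaces each edge $e$ of $G$ by two opposite arcs, of cost zero if $e\in H$ and of cost $c_e$ otherwise. It finds a cheapest subdigraph that is $\lambda$-outconnected from $r$, and returns the underlying edges. We say that the call *buys* the arcs of positive cost in this subdigraph. Adding zero-cost arcs preserves optimality, so we may assume they are all present when determining what a call buys.

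The *three-root algorithm* of [5] begins with a minimum spanning tree $H$. While $\ell=\kappa(H)<k$, it picks an *admissible* triple, that is, three vertices that lie together in no $\ell$-separator of $H$. It makes a call with target $\ell+1$ from each of them, and then adds all the returned edges to $H$. It is proved in [5] that, for $n\ge6k^2$, an admissible triple exists, each iteration raises $\kappa(H)$, and the output costs at most $6\mathcal H_kz^*$.

### 2.2. Enlarging a matching

For integers $N\ge w\ge2$, put
$$\Lambda(N,w)=\Bigl(1-\frac1w\Bigr)\ln\frac Nw-2 .$$

**Lemma 2.2.** *Let $N\ge w\ge 2$. There are an integer $S\le N(w\ln N+1)$, a simple bipartite graph $\Gamma$ with $S+N$ vertices in each class and nonnegative edge costs, and disjoint nonempty sets $P_1,\dots,P_N$ of paid edges, with $S$ edges in all, for which the following hold. Put $Q_i=P_1\cup\dots\cup P_i$. For a set $Q$ of paid edges, let $S+\mu(Q)$ be the matching number of the graph formed by $Q$ and the free edges.*

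*(a) $\mu(Q_i)=i$ for $0\le i\le N$.*

*(b) If $1\le i\le N$ and $\mu(Q_{i-1}\cup P)=i-1+a$, then $c(P)\ge a\,c(P_i)$.*

*(c) Some set $P^*$ has $\mu(P^*)=N$ and $c(P^*)=Nw$.*

*(d) $c(Q_{N-1})\ge Nw\,\Lambda(N,w)$.*

*Proof.* Put $d_0=N$, and define
$$b_h=\lceil d_{h-1}/w\rceil,\qquad d_h=d_{h-1}-b_h\qquad(h=1,\dots,L),$$
where $L$ is the first index with $d_L=0$. The numbers $b_h$ are nonincreasing. We have $d_h\le(1-\frac1w)d_{h-1}$ and $d_h+w\ge(1-\frac1w)(d_{h-1}+w)$. Since $d_{L-1}\ge1$ and $d_L=0$, these inequalities give
$$(w-1)\ln(N/w)\le L\le w\ln N+1,\qquad \sum_{h\ge0}d_h\le Nw. \tag{1}$$

*The graph.* For $1\le q\le N$ and $0\le h\le L$, let $p(q,h)=\max\{q-d_h,0\}$. Call $(q,h)$ *active* if $p(q,h)>0$. Let $S$ be the number of active pairs, so that $S\le NL$.

The graph has *items* $x_1,\dots,x_N$ and *slots* $y_1,\dots,y_N$, with a *direct* edge $x_qy_q$ of cost $w$ for each $q$. For each active pair it has two more vertices $x_{q,h},y_{q,h}$, the free edges $x_{q,h}y_{q,h}$ and $x_{q,h}y_{p(q,h)}$, and the paid edge
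$$e(q,h)=x_{q,h-1}\,y_{q,h}\qquad\text{of cost}\qquad\frac{p(q,h)-p(q,h-1)}{b_h}.$$
Here $x_{q,h-1}$ means $x_q$ if $(q,h-1)$ is not active.

The $S$ edges $x_{q,h}y_{q,h}$ form a matching that misses just the items and the slots. Hence $\mu(Q)$ is the largest number of disjoint augmenting paths for this matching. Equivalently, it is the largest number of items that can be assigned to distinct slots under the following rule. Item $q$ may take slot $q$ if its direct edge is in $Q$. It may take slot $p(q,h)>0$ if $Q$ contains $e(q,g)$ for all active $(q,g)$ with $g\le h$. In particular, the direct edges prove (c).

*The sets $P_i$.* Let *phase* $h$ consist of the $b_h$ integers $i$ with $N-d_{h-1}<i\le N-d_h$. For $i$ in phase $h$, put
$$P_i=\{e(p+d_h,h):1\le p\le i,\ p\equiv i \pmod{b_h}\}.$$
The sets of phase $h$ partition the edges $e(\cdot,h)$. The edge $e(p+d_h,h)$ costs $\min\{p,b_h\}/b_h$, so
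$$c(P_i)=i/b_h .$$
Thus phase $h$ costs at least $N-d_{h-1}$, and $c(P_N)\le N$. By (1), $c(Q_{N-1})\ge N(L-w-1)$, which gives (d). Also $\mu(Q_N)=N$, since $p(q,L)=q$.

*The cost of an enlargement.* Fix $i$ in phase $h$. Let $\rho(q)=p(q,h)$ if $Q_{i-1}$ contains an edge $e(q,h)$, and let $\rho(q)=p(q,h-1)$ otherwise. If $\rho(q)>0$, then $Q_{i-1}$ allows item $q$ to take slot $\rho(q)$.

We claim that the positive values of $\rho$ are $1,\dots,i-1$, each taken once. Call a residue class modulo $b_h$ *done* if it meets the interval $(N-d_{h-1},\,i-1]$. The items with $e(q,h)\in Q_{i-1}$ give each member of $[1,i-1]$ in a done class once. The other items give each member of $[1,N-d_{h-1}]$ in the remaining classes once. This proves the claim, and so $\mu(Q_{i-1})\ge i-1$.

Now add a set $P$ of paid edges. Let $\gamma_q$ be the cost of those edges of $P$ that are $x_qy_q$ or of the form $e(q,\cdot)$. Then item $q$ can take only slots numbered at most $\rho(q)+b_h\gamma_q$. Indeed, a new edge $e(q,g)$ has $g\ge h$, and $p(q,g)-p(q,g-1)$ is $b_g\le b_h$ times its cost. For the direct edge, we have $q\le\rho(q)+d_{h-1}\le\rho(q)+b_hw$.

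If $i-1+a$ items take distinct slots, then summing the slot numbers gives
$$\binom i2+ai\ \le\ \sum_q\rho(q)+b_hc(P)\ =\ \binom i2+b_hc(P).$$
This is (b). Taking $P=\emptyset$ completes the proof of (a). □

### 2.3. Frames

A *frame* is a simple graph with edge costs whose vertex set is partitioned into three *sides* $X,Y,Z$. Each side consists of a *core*, which is a clique of free edges on at least $2k$ vertices, and some *satellites*. We require two conditions.

**(F1)** No two satellites are adjacent. Each satellite is joined to $k$ *private* vertices in the core of its side, and these have no other neighbour outside that core. At least $3k/4$ of these $k$ edges are free. The rest are called *spare* edges, and they have distinct positive costs.

**(F2)** The free edges between $X$ and $Z$ form a matching $M_X$, and those between $Y$ and $Z$ form a matching $M_Y$. Both matchings have $t$ edges and join core vertices. Together they have at least $k$ distinct ends in $Z$, so $t\ge k/2$. Their ends in $X\cup Y$ have no other neighbour outside their own core. Every other edge between $Z$ and $X\cup Y$ meets $Z$ in a vertex covered by both matchings.

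For $F\subseteq H\subseteq G$, let $\nu(H)$ be the matching number of the edges of $H$ between $X$ and $Y$. By (F2) and König's theorem, a minimum vertex cover of the edges of $H$ leaving $X$ has size $t+\nu(H)$. The same holds for $Y$.

**Lemma 2.3.** *Let $G$ be a frame and $F\subseteq H\subseteq G$. Then*
$$\min\{\kappa(H),k\}=\min\{\delta(H),\,t+\nu(H),\,k\}.$$
*Suppose that $\ell=\kappa(H)<k$, and let $C$ be an $\ell$-separator. Then $H-C$ has exactly two components. One contains the surviving core vertices of $Z$. The other, called the small component, is one of the following:*

*(i) a satellite of degree $\ell$, whose neighbourhood is $C$;*

*(ii) $X-C$ or $Y-C$, where $C$ is a minimum vertex cover of the edges leaving that side.*

*Proof.* Let $C$ be any separator with $|C|<k$. First suppose that, for some satellite $v$, the set $C$ contains every private vertex joined to $v$ by a free edge. Then $C$ has fewer than $k/4$ other vertices. So it misses an edge of $M_X$, an edge of $M_Y$, and a private neighbour of every other satellite. Hence $H-C-v$ is connected, and $v$ is isolated in $H-C$. In particular $|C|\ge\deg_H(v)$.

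Otherwise, each of $X-C$, $Y-C$ and $Z-C$ is connected. One of them must be a component, and $C$ covers the edges leaving that side. The side is not $Z$, because the edges leaving $Z$ contain a matching of size $k$. Hence $|C|\ge t+\nu(H)$.

Conversely, $\kappa(H)\le\delta(H)$, and a cover of the edges leaving $X$ is a separator if it has fewer than $k$ vertices. This proves the formula.

If $|C|=\kappa(H)$, then the bound on $|C|$ in the relevant case is an equality. It remains to count the components in the second case, say for the side $X$. Since $t\le|C|<k$, some edge of $M_Y$ has its end in $Z$ uncovered by $M_X$. Neither end of this edge meets an edge leaving $X$, so neither is in the minimum cover $C$. Thus $Y-C$ and $Z-C$ lie in one component. □

**Lemma 2.4.** *In the setting of Lemma 2.3, let $\ell=\kappa(H)<k$ and let $r$ be a core vertex of $Z$. If $\varphi(A)\le\ell$ in the bidirected version of $H$, then $\varphi(A)=\ell$, and $A$ is the small component of an $\ell$-separator.*

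*Proof.* If $A$ met the core of $Z$, then every core vertex other than $r$ would contribute to $\varphi(A)$, giving $\varphi(A)\ge 2k-1$. So $A$ misses that core. Its neighbourhood $C$ has $|C|\le\varphi(A)\le\ell$, and separates $A$ from the rest of the core. Hence $|C|=\ell$, and Lemma 2.3 applies. □

## 3. The example and its analysis

Let $k$ be large and $n\ge6k^2$. Apply Lemma 2.2 with
$$w=\lceil\ln k\rceil,\qquad N=\lfloor k/(12w^2)\rfloor .$$
Then $N\le k/48$, $\ 6S+4N\le N(6w^2+10)\le k$, and
$$\Lambda:=\Lambda(N,w)=\ln k-O(\log\log k).$$
Put $t=k-3S-N$, and put $\ell_i=k-N+i-1$ for $1\le i\le N+1$. We build a frame $G$ on the vertex set $\{1,\dots,n\}$.

*The edges between $X$ and $Y$.* Place the two classes of $\Gamma$ in the cores of $X$ and $Y$, and keep the edges of $\Gamma$ outside $Q_N$. Replace each edge $e=xy\in Q_N$, with $x\in X$, by the two paths
$$x,\ y_e,\ \alpha_e,\ y\qquad\text{and}\qquad x,\ \beta_e,\ x_e,\ y .$$
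Here $x_e\in X$ and $y_e\in Y$ are new core vertices, and $\alpha_e\in X$ and $\beta_e\in Y$ are satellites. The edges $\alpha_ey$ and $x\beta_e$ are the two *copies* of $e$, and each costs $c_e$. The other four edges are free. If $e\in P_i$, we say that $\alpha_e$ and $\beta_e$ have *level* $i$. The paid edges between $X$ and $Y$ are called *main* edges.

Subdividing an edge twice raises the matching number by exactly one, and so does attaching a pendant path with two edges. Therefore
$$\nu(H)=3S+\mu(Q), \tag{2}$$
where $Q$ consists of the paid edges of $\Gamma$ that lie in $H$ or have a copy in $H$.

*The roots.* Place the vertices $1,\dots,3N$ in the core of $Z$, and put $T_i=\{3i-2,3i-1,3i\}$. Call $3i-2$ and $3i-1$ *lures*. Choose $M_X$ and $M_Y$, each with $t$ edges, so that both cover the $2N$ lures. All their other ends are new, distinct core vertices. The two matchings then have $2t-2N\ge k$ ends in $Z$.

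For each lure $r\in T_i$, add one satellite to $X$ and one to $Y$. Join each of them to $r$ by a *decoy* edge of cost $(1-\frac1k)c(P_i)$.

For each $i$ and each $r\in T_i$, add a satellite to $Z$, joined by free edges to all of $\{1,\dots,3i\}-r$. These three satellites are the *blockers* of level $i$.

*The degrees.* Give each satellite $k$ new private vertices. Choose the number of free private edges so that its degree in $F$ is $\ell_i$ if it has level $i$, and $k-1$ if it is an end of a decoy edge. At least $k-4N\ge3k/4$ private edges at each satellite are then free. Give the spare edges distinct positive costs with total less than $c_{\min}/k$, where $c_{\min}\le1$ is the least positive cost in $\Gamma$.

There are $2S+7N\le k$ satellites, so we have used at most $k^2+O(k)$ vertices. Add core vertices until each core has at least $2k$ vertices and the order is $n$, giving at least one of them to $Z$. This completes the frame.

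By Lemma 2.3 and (2), the free edges, the spare edges and the direct edges of $\Gamma$ form a $k$-VCSS. Hence
$$z^*\le Nw+1. \tag{3}$$

For $1\le i\le N+1$, say that a subgraph $H\supseteq F$ is *at stage $i$* if

- its main edges are exactly the copies of the edges of $Q_{i-1}$;
- it has no decoy edge at any of $T_i,\dots,T_N$;
- every satellite has degree at least $\ell_i$, and those of level at least $i$ meet only free edges.

Thus $F$ is at stage 1. By Lemma 2.3 and (2), a subgraph at stage $i\le N$ has connectivity $\ell_i$, and one at stage $N+1$ is a $k$-VCSS.

At stage $i\le N$, call a satellite *hungry* if its degree is $\ell_i$. A hungry satellite has a spare edge outside $H$. Its *next spare arc* is the cheapest such edge, directed into the satellite.

**Lemma 3.1.** *Let $H$ be at stage $i\le N$, and consider a call with root $r$ and target $\ell_i+1$.*

*(a) Suppose that $r$ is a core vertex of $Z$ with no neighbour in $X\cup Y$. Then the call buys exactly the main arcs entering $\alpha_e$ and $\beta_e$ for $e\in P_i$, and the next spare arc of every other hungry satellite.*

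*(b) Suppose that $r$ is a lure in $T_i$. Then the call buys exactly the two decoy arcs leaving $r$, and the next spare arc of every hungry satellite that these two arcs do not enter.*

*Proof.* We first check that the stated sets are feasible. By Lemmas 2.1 and 2.4, it suffices that they raise $\varphi(A)$ for each small component $A$. This is clear if $A$ is a hungry satellite. Let $A=X-C$ be of type (ii); the side $Y$ is treated in the same way.

In case (a), the edges $\alpha_ey$ with $e\in P_i$ raise $\nu$, by (2). So one of them has neither end in $C$, and its arc gives $A$ a new in-neighbour. In case (b), the head of the decoy arc from $r$ into $X$ meets no edge of $H$ leaving $X$. It is therefore outside the minimum cover $C$, and we have a new arc from $r$ into $A$.

Next, let $J$ be any feasible set of arcs of positive cost. It must enter every hungry satellite. We claim that it also has the following property.

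(∗) *For each of the sides $X$ and $Y$, either the main arcs of $J$ entering that side cost at least $c(P_i)$, or $J$ has a decoy arc from $r$ into that side.*

Suppose that (∗) fails for $X$. By Lemma 2.2(b) and (2), adding the edges under these main arcs to $H$ does not raise $\nu$. Let $C$ consist of a minimum cover of the resulting edges between $X$ and $Y$, together with the ends of $M_X$ in $Z$. Then $|C|=\ell_i$. Every arc of the solution entering $X-C$ has its tail in $C$, and at most one of them leaves $r$. So $\varphi(X-C)\le\ell_i$, a contradiction.

Consider case (a). By (∗), the main arcs of $J$ cost at least $2c(P_i)$. A hungry satellite other than $\alpha_e,\beta_e$ with $e\in P_i$ meets no main edge outside $H$. It therefore needs a further arc, and its next spare arc is the unique cheapest one. This shows that the stated set is optimal, and that an optimal set has no other non-main arcs. Hence an optimal set enters each $\alpha_e$ and $\beta_e$, $e\in P_i$, by its main arc. These arcs already cost $2c(P_i)$, so nothing else is bought.

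In case (b), the stated set costs less than
$$2\Bigl(1-\frac1k\Bigr)c(P_i)+\frac{c_{\min}}k\le\Bigl(2-\frac1k\Bigr)c(P_i).$$
By (∗), a feasible set that omits either decoy arc costs at least the right-hand side. So both decoy arcs are bought. Each remaining hungry satellite needs an arc, and its next spare arc is the unique cheapest one. □

The *colexicographic order* compares triples by their largest element, then by their middle element, and then by their smallest. It is the order produced by three nested loops over $c$, then $b<c$, then $a<b$.

**Lemma 3.2.** *At stage $i\le N$, the first admissible triple in colexicographic order is $T_i$.*

*Proof.* An earlier triple lies in $\{1,\dots,3i\}$ and omits a vertex of $T_i$. So it lies in the neighbourhood of a blocker of level $i$, which is an $\ell_i$-separator.

Now let $C$ be an $\ell_i$-separator containing the vertex $3i$. This vertex has no neighbour in $X\cup Y$, so $C$ is not of type (ii). Hence $C$ is the neighbourhood of a hungry satellite adjacent to $3i$. Such a satellite is a blocker of level at least $i$, and being hungry, it has level exactly $i$. Thus $C$ omits a vertex of $T_i$. □

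**Theorem 3.3.** *Suppose that the three-root algorithm uses the first admissible triple in colexicographic order, and that its calls keep all arcs of cost zero. For every sufficiently large $k$ and every $n\ge6k^2$, there is an instance of order $n$ on which, however ties are broken, every $k$-VCSS contained in the output costs at least*
$$\bigl(6\ln k-O(\log\log k)\bigr)z^* .$$

*Proof.* We use the frame $G$. Since $F$ is $(k-N)$-connected, the spanning tree and the first iteration cost nothing. After them, $H=F$. By Lemmas 3.1 and 3.2, an iteration that starts at stage $i\le N$ ends at stage $i+1$. It adds both copies of every edge of $P_i$, the four decoy edges at $T_i$, and some spare edges.

Let $i<N$. For $e\in P_i$, each of $\alpha_e$ and $\beta_e$ gains one main edge and one spare edge in this iteration, and reaches degree $\ell_i+2\le k$. Afterwards it gains an edge only when it is hungry, and then the three calls choose the same edge. So its final degree is exactly $k$. The satellite end of a decoy edge at $T_i$ gains only that edge, and it also finishes with degree $k$.

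All these main and decoy edges thus belong to every $k$-VCSS contained in the output. By Lemma 2.2(d), they cost
$$\Bigl(2+4\Bigl(1-\frac1k\Bigr)\Bigr)c(Q_{N-1})\ge\Bigl(6-\frac4k\Bigr)Nw\Lambda .$$
The theorem follows from (3). □

## 4. Other roots and larger steps

Better roots would avoid the decoy edges. They cannot avoid the main edges once the example is repeated many times. In the next theorem, we allow the algorithm to update $H$ after each call, so that the later calls of an iteration do not pay for the edges of the earlier ones.

**Theorem 4.1.** *For every sufficiently large $k$, there is an instance with $n=18k^4$ that has the following property. For every run of the three-root algorithm, with any admissible roots, any tie-breaking, and with or without updates between calls, every $k$-VCSS contained in the output costs at least*
$$\bigl(2\ln k-O(\log\log k)\bigr)z^* .$$

*Proof.* Take $m=3k^2$ disjoint copies of the frame of Section 3, each of order $6k^2$. Add free edges to turn the union of their $Z$-cores into one clique $K$. By (3), $z^*\le m(Nw+1)$.

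Fix a run. It has fewer than $k$ iterations, so at least $m-3k$ copies never contain a root. Let $G'$ be such a copy. Put $U=V(G')-K$, and choose a vertex $r_0\in V(G')\cap K$ with no neighbour outside $K$.

Let $r\notin V(G')$ and $\lambda\le k$, and let $D$ be a subdigraph containing all free arcs. We claim that $D$ is $\lambda$-outconnected from $r$ if and only if both of the following hold:

- $D-U$ is $\lambda$-outconnected from $r$;
- $D'=D[V(G')]$ is $\lambda$-outconnected from $r_0$.

Observe that a set $A\subseteq U$ has the same value of $\varphi$ in $D$, with root $r$, as in $D'$, with root $r_0$. In $D'$, a set meeting $K$ has $\varphi\ge2k-1$. So the second condition is necessary. The first is necessary because a path through $U$ can be shortcut along an arc of $K$. (Distinct paths stay distinct, since $r$ has no neighbour in $U$.)

Conversely, the second condition handles all sets $A\subseteq U$. For any other $A$, its value in $D$ is at least the value of $A-U$ in $D-U$. This proves the claim.

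Every paid edge of $G'$ has an end in $U$. By the claim, the arcs that a call buys inside $G'$ are an optimal purchase for the call in $G'$ with root $r_0$ and the same target.

The initial tree is free, so the restriction of $H\cup F$ to $G'$ starts at stage 1. Suppose that it is at stage $i\le N$ when an iteration begins. It has a satellite of degree $\ell_i$, so the target is at most $\ell_i+1$. If the target is smaller, nothing is bought in $G'$. Otherwise Lemma 3.1(a) applies. Without updates, the three calls buy the same arcs in $G'$; with updates, only the first call buys any. In both cases $G'$ moves to stage $i+1$. At stage $N+1$, nothing more is bought in $G'$.

The run can stop only when $G'$ is at stage $N+1$. Each $\alpha_e$ and $\beta_e$ in $G'$ then has degree exactly $k$ in $H\cup F$, so no main edge can be deleted. Every $k$-VCSS contained in the output therefore costs at least
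$$(m-3k)\cdot2c(Q_N)\ge2\Bigl(1-\frac1k\Bigr)mNw\Lambda ,$$
and the theorem follows. □

Finally, we dispense with the rooted calls. For an integer $1\le s\le k$, the *optimal $s$-step algorithm* starts with no edges. It goes through the positive integers $\lambda\le k$ with $\lambda\equiv k\pmod s$ in increasing order. For each of them, it adds a cheapest edge set that makes the current graph $\lambda$-connected. We ignore its running time.

**Theorem 4.2.** *Let $k/s$ be sufficiently large and $n\ge6k^2$. There is an instance of order $n$ on which, however ties are broken, every $k$-VCSS contained in the output of the optimal $s$-step algorithm costs at least*
$$\bigl(\ln(k/s)-O(\log\log(k/s))\bigr)z^* .$$

*Proof.* Apply Lemma 2.2 with $w=\lceil\ln(k/s)\rceil$ and $N=\lfloor k/(12sw^2)\rfloor$. Then
$$\Lambda(N,w)=\ln(k/s)-O(\log\log(k/s)).$$
Put $\lambda_i=k-s(N-i)$ for $0\le i\le N$, and put $t=k-s(2S+N)\ge k/2$.

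Build a frame with $s$ disjoint copies of $\Gamma$ between $X$ and $Y$. In each copy, replace each $e=xy\in Q_N$ by the single path $x,y_e,\alpha_e,y$ of Section 3. The vertices $\alpha_e$ are the only satellites. Choose the private edges so that $\alpha_e$ has degree $\lambda_i-1$ in $F$ when $e\in P_i$. Let $M_X$ and $M_Y$ have $t$ edges each and no common end, and let the spare edges have total cost less than 1. There are $sS\le k$ satellites, so we can pad the cores to reach order $n$.

As in (2), for $H\supseteq F$ we have
$$t+\nu(H)=\lambda_0+\mu_1+\dots+\mu_s,$$
where $\mu_j$ is the value of $\mu$ on the paid edges chosen in the $j$th copy. By Lemma 2.3, $z^*\le sNw+1$, and the steps with targets up to $\lambda_0$ are free.

We show by induction that three statements hold after the step with target $\lambda_i$. The main edges of $H$ correspond to $Q_i$ in every copy. The satellites of level at most $i$ have degree $\lambda_i$ in $H\cup F$. The other satellites meet only free edges.

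Assume these statements for $i-1$. By Lemma 2.3, a set of paid edges makes $H\cup F$ $\lambda_i$-connected exactly when it

- raises $\mu_1+\dots+\mu_s$ by at least $s$;
- gives at least $s$ new edges to each satellite of level less than $i$;
- gives at least one new edge to each satellite of level $i$.

By Lemma 2.2(b), the first requirement needs main edges of cost at least $s\,c(P_i)$. The second can be met only by spare edges. Taking $P_i$ in every copy, together with the cheapest spare edges for the second requirement, attains both lower bounds and also meets the third requirement.

An optimal set therefore has no spare edge at a satellite of level $i$. So it contains the main edges at all these satellites, and hence no other main edge. This completes the induction.

At the end, every satellite has degree $k$, so no main edge can be deleted. The main edges cost $s\,c(Q_N)\ge sNw\,\Lambda(N,w)$. □

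*Remark:* Theorem 4.2 has the right order of growth for every $s$. The relaxation used in [5] for connectivity $\lambda$ asks for $x\in[0,1]^E$ with weight at least $\lambda-(n-|A\cup B|)$ between any two disjoint nonempty vertex sets $A,B$. Belgi and Nutov [3, Theorem 1] prove that its integrality ratio is at most 23.

Let $H$ be $\ell$-connected, and let $H^*$ be an optimal $k$-VCSS. The convex combination of their incidence vectors that gives weight $\theta=(\lambda-\ell)/(k-\ell)$ to $H^*$ is feasible for connectivity $\lambda$. So an optimal step from $\ell$ to $\lambda$ costs at most $23\theta z^*$. Summing over the steps bounds the ratio of the optimal $s$-step algorithm by $23\mathcal H_{\lceil k/s\rceil}$. Its worst-case ratio is thus $\Theta(1+\log(k/s))$. We have not determined the leading constant for this algorithm, nor for the three-root algorithm with the best choice of roots.

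## References

[1] A. Aazami, J. Cheriyan and B. Laekhanukit, A bad example for the iterative rounding method for mincost k-connected spanning subgraphs, *Discrete Optimization*, **10**, 2013.

[2] A. Belgi and Z. Nutov, Constant-factor approximation algorithms for minimum-cost k-node-connectivity augmentation, arXiv:2611.35858, 2026.

[3] A. Belgi and Z. Nutov, Constant-factor approximations for minimum-cost k-connected spanning subgraphs, arXiv:2612.09940, 2026.

[4] J. Cheriyan and L. A. Végh, Approximating minimum-cost k-node connected subgraphs via independence-free graphs, *SIAM J. Computing*, **43**, 2014.

[5] J. Cheriyan, S. Vempala and A. Vetta, An approximation algorithm for the minimum-cost k-vertex connected subgraph, *SIAM J. Computing*, **32**, 2003.

[6] A. Frank and É. Tardos, An application of submodular flows, *Linear Algebra and its Applications*, **114/115**, 1989.

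[7] M. Goemans, A. Goldberg, S. Plotkin, D. Shmoys, É. Tardos and D. Williamson, Improved approximation algorithms for network design problems, *Proc. 5th ACM-SIAM SODA*, 1994.

[8] E. Grove, M.-Y. Kao, P. Krishnan and J. S. Vitter, Online perfect matching and mobile computing, *Proc. 4th WADS*, 1995.

[9] J. E. Hopcroft and R. M. Karp, An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs, *SIAM J. Computing*, **2**, 1973.

[10] G. Kortsarz and Z. Nutov, Approximating k-node connected subgraphs via critical graphs, *SIAM J. Computing*, **35**, 2005.

[11] Y. Lando and Z. Nutov, Inapproximability of survivable networks, *Theoretical Computer Science*, **410**, 2009.

[12] Z. Nutov, Approximating minimum-cost edge-covers of crossing biset-families, *Combinatorica*, **34**, 2014.

[13] Z. Nutov, A 4+ε approximation for k-connected subgraphs, *J. Computer and System Sciences*, **123**, 2022.

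[14] R. Ravi and D. P. Williamson, Erratum: An approximation algorithm for minimum-cost vertex-connectivity problems, *Algorithmica*, **34**, 2002.
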